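# REPLAYING HISTORY IN PRIOR-CORRECTED RLVR: A NEAR-OPTIMAL STATIONARITY RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prior-corrected reinforcement learning with verifiable rewards (PC-RLVR) reweights responses by their standardized surprisal in order to spread probability over correct reasoning modes. Its existing guarantee bounds the average squared oracle gradient by a structural residual plus controllable terms of order $T^{-2/5}$. We reduce the controllable terms to $\tilde O(T^{-1})$ by replaying past rollouts with *age-capped* weights. The method draws no additional rollouts and needs no mode labels, no smoothness of the policy score, and no bound on importance ratios. The key observation is that the structural residual itself limits how quickly old rollouts become stale. The constants are polynomial in the parameter dimension, the problem bounds, and the inverse probability of the rarest mode–length pair. Without the last dependence, the method attains $\tilde O(T^{-2/3})$. We prove that both exponents are optimal among all algorithms. We also show that the original update, with retuned step sizes, attains a dimension-free $O(T^{-1/2})$ rate.

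## 1 INTRODUCTION

A binary verifier does not distinguish between correct solution strategies, so reinforcement learning with verifiable rewards (RLVR) can raise accuracy while covering few of them. *Prior Locking in RLVR* (Anonymous, under review; henceforth PL) addresses this with an oracle objective that favors rare correct modes. Since modes are latent, PL substitutes response surprisal, standardized by a moving-average reference. Its finite-time guarantee (PL, Theorem 4.1 and Corollary 4.3) is a structural residual plus $O(T^{-2/5})$.

Faster rates are known in neighboring problems. Compositional methods reach $T^{-1/2}$, and variance-reduced policy gradients reach $T^{-2/3}$ when the score is Lipschitz. Montenegro et al. (2026) reach $\tilde O(T^{-1})$ by reusing trajectories, assuming in addition that importance weights between policies have uniformly bounded variance. PL assumes neither a Lipschitz score nor such a variance bound. Its hypotheses control importance ratios only by quantities exponential in the response length and token surprisal. This leaves open which rate is possible with polynomial constants. The qualification matters, because at exponential cost one could enumerate every response.

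We show that the structure of prior correction can replace the importance-weight assumption. When the structural residual is small, responses sharing a mode and a length have nearly equal probabilities. A nearly flat distribution can replace its support only by moving responses through intermediate probability levels, and those responses contribute to the residual. Staleness can therefore be charged to a term that the bound already contains. To use this fact, we construct a replay estimator that adapts to staleness without observing modes.

Our contributions are as follows.

- We introduce age-capped replay and prove that its controllable error is $\tilde O(T^{-1})$ when mode–length probabilities are bounded below, and $\tilde O(T^{-2/3})$ in general (Theorem 4.1 and Corollary 4.2).
- We prove that neither exponent can be improved, even by an algorithm that knows the policy class and the modes (Proposition 4.3 and Theorem 4.4).
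- We improve the rate of the unmodified update to $O(T^{-1/2})$ under fewer assumptions than PL (Proposition 3.2).

## 2 RELATED WORK

**Allocation among correct modes.** Sinha et al. (2026) counter mode collapse by inverse probability scaling, and Lochab et al. (2026) target the uniform policy over correct responses. We take the oracle objective, the correction weight, and both sources of structural error from PL.

**Tracking in compositional optimization.** Moving-average tracking of an inner expectation was analyzed by Wang et al. (2017). Ghadimi et al. (2020) and Chen et al. (2021) obtain $T^{-1/2}$ on a single time scale, using gradient averaging or a corrected tracker. Proposition 3.2 follows their idea of absorbing tracking error into the progress of the objective.

**Variance reduction and trajectory reuse.** Policy gradients attain $T^{-2/3}$ for expected reward (Xu et al., 2020) and for general utilities with observed occupancies (Barakat et al., 2023). Paczolay et al. (2026) obtain this rate without bounded importance-weight variance and prove accompanying lower bounds. The closest work is Montenegro et al. (2026). They identify the bias caused by multiple-importance weights that depend on later iterates. They also handle the data-dependent target by martingale concentration and a covering argument, which we follow. Our weights and our control of staleness are different. Dominating many policies by one measure is related to coverability (Xie et al., 2023), although our dominating measure moves over time.

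**Lower bounds for stationarity.** Theorem 4.4 combines hidden paths (Vavasis, 1993), progress arguments for noisy oracles (Arjevani et al., 2023), and periodic constructions that hide both maxima and minima (Hollender & Zampetakis, 2023). The exponent $2/3$ is familiar. Here we need it in logarithmic dimension, for a known policy class with negligible structural residual.

## 3 PRIOR CORRECTION WITH A HISTORICAL REFERENCE

### 3.1 SETTING

Fix a prompt and a policy $\pi_\theta>0$ on a finite response set $\mathcal Y$, with $\theta\in\mathbb R^p$. A response $y$ has length $H(y)$, reward $R(y)$, and latent mode $m(y)$. Mode $m$ has probability $q_\theta(m)$. Its oracle reward $r_m$ is the best mean reward over a fixed admissible family of within-mode distributions.

Write $\ell_{\theta,j}(y)=-\log\pi_\theta(y_j\mid y_{<j})$, $S_\theta=\sum_j\ell_{\theta,j}$, and $\psi_\theta=\nabla\log\pi_\theta$. The population reference $\xi(\theta)=(\mu(\theta),v(\theta))$ is
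$$\mu(\theta)=\mathbb E_\theta[S_\theta/H],\qquad v(\theta)=\mathbb E_\theta\Big[H^{-1}\sum_j\ell_{\theta,j}^2\Big]-\mu(\theta)^2 .$$
Fix $\tau\in(0,1)$, $\gamma,c>0$, and $d\in\mathbb R$. For a reference $\xi=(\mu,v)$, the practical and oracle weights are
$$\omega_\theta(y;\xi)=1+\frac{2\tau}{\pi}\arctan\big(\gamma Z_\theta(y;\xi)\big),\qquad \phi(q)=1+\frac{2\tau}{\pi}\arctan\big(c\log q^{-1}-d\big),$$
where $Z_\theta(y;\xi)=(S_\theta(y)-H(y)\mu)/\sqrt{H(y)v}$.

The oracle objective is $F(\theta)=\sum_m r_m\Phi(q_\theta(m))$, with $\Phi(u)=\int_0^u\phi$. A subscript $t$ denotes evaluation at $\theta_t$, and $\mathbb E_t$ averages over fresh samples from $\pi_t$. Then
$$g_t^*:=\nabla F(\theta_t)=\mathbb E_t[r_{m(Y)}\phi(q_t(m(Y)))\psi_t(Y)].$$
The two structural errors are
$$\varepsilon_t(y)=\gamma Z_t(y;\xi_t)-c\log q_t(m(y))^{-1}+d,\qquad \delta_t=\mathbb E_t[\phi(q_t(m(Y)))(R(Y)-r_{m(Y)})\psi_t(Y)].$$

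**Assumption 3.1** (Regularity). The following hold on a convex set $\Theta$ containing the iterates.

- (a) $|R|\le1$, $F$ is $L$-smooth, and $\Delta:=\sup F-F(\theta_0)<\infty$.
- (b) For some $G\ge1$, $\|\psi_\theta\|\le G$ and $H^{-1}\sum_j\|\nabla\ell_{\theta,j}\|\le G$. Also $0\le\ell_{\theta,j}\le\ell_{\max}$.
- (c) $1\le H\le H_{\max}$ and $0<v_{\min}\le v(\theta)\le v_{\max}$.

After rescaling rewards, these are conditions of PL (Assumptions A.2, A.11, and A.15). Throughout, $C$ denotes a constant bounded by a polynomial in $G,L,\Delta,\ell_{\max},H_{\max},v_{\max},v_{\min}^{-1},\gamma,\gamma^{-1}$. It does not depend on $p$, $|\mathcal Y|$, or the number of modes.

Write $\overline{X}=T^{-1}\sum_{t<T}\mathbb EX_t$, and define the residual
$$\mathcal R_t:=G^2\,\mathbb E_t\min\{\varepsilon_t(Y)^2,1\}+\|\delta_t\|^2 .\tag{1}$$
This is at most $G^2$ times the residual $\sum_m\mathbb E_t[\varepsilon_t^2\mid m]+\|\delta_t\|^2$ of PL. As in PL, it is evaluated along the trajectory of the algorithm being analyzed.

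### 3.2 A SHARPER ANALYSIS OF THE MOVING AVERAGE

The update analyzed in PL draws $N\ge2$ responses $Y_{t,i}\sim\pi_t$ and sets
$$\theta_{t+1}=\theta_t+\frac\alpha N\sum_iR(Y_{t,i})\,\omega_t(Y_{t,i};\hat\xi_t)\,\psi_t(Y_{t,i}),\qquad \check\xi_{t+1}=(1-\beta)\check\xi_t+\beta\tilde\xi_t.\tag{2}$$
Here $\tilde\xi_t$ is a conditionally unbiased estimate of $\xi_t$ with variance at most $C/N$ (PL, Lemma A.13). The reference $\hat\xi_t$ is $\check\xi_t$ with its second coordinate clipped to $[v_{\min},v_{\max}]$. We initialize $\check\xi_0\in[0,\ell_{\max}]\times[v_{\min},v_{\max}]$.

**Proposition 3.2** (One time scale suffices). *Under Assumption 3.1, there is a constant $C_0$ of the same type as $C$ such that update (2), with $\alpha\le1/C_0$ and $\beta=C_0\alpha$, satisfies*
$$\overline{\|g^*\|^2}\le16\,\overline{\mathcal R}+C\Big(\frac1{\alpha T}+\frac\alpha N\Big).$$
*For $\alpha=\min\{1/C_0,\sqrt{N/T}\}$, the controllable terms are at most $C((NT)^{-1/2}+T^{-1})$.*

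PL bounds the drift of the reference by adding the lengths of successive steps. We bound the net displacement instead, in which sampling noise partly cancels. The remaining term $\alpha/N$ comes from using each rollout in only one gradient estimate, which motivates replay.

## 4 PRIOR CORRECTION WITH HISTORICAL REPLAY

### 4.1 AGE-CAPPED REPLAY

Fix a parameter $B\ge1$ and put $A=64B$. Round $t$ again draws $N$ responses from $\pi_t$. Group the rounds $s\le t$ by age, and give each group a cap:
$$I_{t,j}=\{s\ge0:2^j\le t-s+1<2^{j+1}\},\qquad \kappa_j=A2^{-j}.$$
For a target parameter $\theta$, define weights in chronological order, $s=0,\dots,t$:
$$w_s^{\theta,t}(y)=\min\Big\{\kappa_j,\ \frac{\pi_\theta(y)-\sum_{s'<s}w_{s'}^{\theta,t}(y)\pi_{s'}(y)}{\pi_s(y)}\Big\},\qquad s\in I_{t,j}.\tag{3}$$
Old rounds account for as much of $\pi_\theta(y)$ as their small caps allow, and recent rounds supply the rest.

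Two properties follow. For fixed $(\theta,t)$, the weight $w_s^{\theta,t}$ is determined before round $s$ is sampled. Also, since $\kappa_0\ge1$,
$$\sum_{s\le t}w_s^{\theta_t,t}\,\pi_s=\pi_t.\tag{4}$$

Let $D=C_1p\log(2pNT)$ for a sufficiently large absolute constant $C_1$. We estimate $\mathbb E_tf$ by
$$\hat E_{t,j}f=\frac1N\sum_{s\in I_{t,j}}\sum_{i=1}^Nw_s^{\theta_t,t}(Y_{s,i})f(Y_{s,i}),\qquad \hat E_tf=\sum_j\mathbf 1\Big\{\hat E_{t,j}1>\frac{3D\kappa_j}N\Big\}\hat E_{t,j}f.\tag{5}$$
The threshold discards groups whose contribution rests on only a few rollouts.

**The update.** Each round has three steps.

1. Let $\hat\mu_t$ be $\hat E_t[S_t/H]$ clipped to $[0,\ell_{\max}]$. Let $\hat v_t$ be $\hat E_t[H^{-1}\sum_j\ell_{t,j}^2]-\hat\mu_t^2$ clipped to $[v_{\min},v_{\max}]$. Put $\hat\xi_t=(\hat\mu_t,\hat v_t)$.
2. Project $\hat E_t[R\,\omega_t(\cdot;\hat\xi_t)\psi_t]$ onto the ball of radius $2G$. Round each coordinate toward zero to a multiple of $G/\sqrt{pNT}$, and call the result $\hat g_t$.
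3. Set $\theta_{t+1}=\theta_t+\alpha\hat g_t$.

Rounding keeps the iterates on a lattice, so the analysis needs no smoothness of the score.

### 4.2 STATIONARITY ANALYSIS OF AGE-CAPPED REPLAY

A *cell* is the set of responses with a given mode and length. Call it *sparse* at round $t$ if its probability is below $1/B$, and let $\iota_t$ be the total probability of sparse cells. Call a response *exceptional* if its cell is sparse or if
$$|\varepsilon_t(y)|>\varepsilon_*:=\frac{\gamma\log2}{2\sqrt{H_{\max}v_{\max}}}.$$
Let $U_t$ be the $\pi_t$-probability of the exceptional responses, and put $\Gamma=p\log^3(2pNT)/N$. The algorithm observes neither the cells nor $U_t$.

**Theorem 4.1** (Stationarity under age-capped replay). *Under Assumption 3.1, for every $B\ge1$ and $0<\alpha\le\min\{1/(2L),1/(4G^2)\}$,*
$$\overline{\|g^*\|^2}\le16\,\overline{\mathcal R}+\frac{2\Delta}{\alpha T}+\frac{CB\Gamma}T+C(\alpha B^2\Gamma)^2\,\overline{U^2}.\tag{6}$$

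The last term is the cost of staleness, and only exceptional responses contribute to it. For fixed $p$ and $B$, a step size that is polylogarithmically small in $T$ suffices to charge it to the residual and the sparse mass.

**Corollary 4.2** (Stationarity rates). *Suppose Assumption 3.1 holds.*

*(i) With $\alpha=1/(C'(1+B^2\Gamma))$, for a sufficiently large constant $C'$ of the same type as $C$,*
$$\overline{\|g^*\|^2}\le17\,\overline{\mathcal R}+\overline{\iota^2}+C\,\frac{1+B^2\Gamma}T.\tag{7}$$
*In particular, if every nonempty cell keeps probability at least $1/B$, then*
$$\overline{\|g^*\|^2}\le17\,\overline{\mathcal R}+\tilde O\Big(\frac1T+\frac{B^2p}{NT}\Big).$$

*(ii) With $B=1$ and $\alpha=\min\{1/(2L),1/(4G^2),(\Gamma^2T)^{-1/3}\}$, and no condition on the cells,*
$$\overline{\|g^*\|^2}\le16\,\overline{\mathcal R}+C\Big(\Big(\frac\Gamma T\Big)^{2/3}+\frac{1+\Gamma}T\Big).$$

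**Comparison with PL.** A lower bound on mode probabilities is already implicit in PL. Its Assumption A.7 requires
$$\sum_m\frac{\mathbb E_t[\omega_t^2\mid m]}{q_t(m)\phi(q_t(m))^2}\le Q,$$
which forces $q_t(m)\ge1/B_0$ with $B_0=Q(1+\tau)^2/(1-\tau)^2$. If each mode has a single length, as with fixed-length responses, part (i) applies with $B=B_0$ and $\iota_t=0$. It then replaces $O(T^{-2/5})$ by $\tilde O(T^{-1})$ under the hypotheses of PL.

If the lengths within each mode have conditional probabilities at least $\underline\rho$, the same holds with $B=B_0/\underline\rho$. A positive $\underline\rho$ always exists, but it can be exponentially small. In that case one can keep $B$ moderate and pay $\overline{\iota^2}$, or use part (ii).

### 4.3 OPTIMALITY OF THE RATES

In this subsection an algorithm knows the policy class and the modes and has unlimited computation. It evaluates $R$ on at most $n$ adaptively chosen responses and outputs any $\hat\theta$. This includes running $T$ rounds with $n=NT$ and returning a uniformly random iterate. Fix $\tau$ and $\gamma$.

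**Proposition 4.3** (The exponent $1$ is optimal). *For every $n$, there are a policy class with $p=1$ and four modes, and a pair $(c,d)$, with the following properties. For every binary verifier, Assumption 3.1 holds on $\mathbb R$ with constants polylogarithmic in $n$, and $\mathcal R\equiv0$. All cell probabilities exceed an absolute constant. For every algorithm, some binary verifier gives*
$$\mathbb E|F'(\hat\theta)|^2\ge\frac{(1-\tau)^2}{16n}.$$

**Theorem 4.4** (With sparse cells, the exponent $2/3$ is optimal). *For all large $n$, there are a policy class with $p=O(\log n)$ and a pair $(c,d)$ with the following properties. For every binary verifier, Assumption 3.1 holds on $\mathbb R^p$ with constants polylogarithmic in $n$, and $\mathcal R\le n^{-2}$ at every parameter. For every algorithm, some binary verifier gives*
$$\mathbb E\|\nabla F(\hat\theta)\|^2\ge n^{-2/3}/\operatorname{polylog}(n).$$

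For fixed $N$, both parts of Corollary 4.2 are therefore tight in $T$ up to logarithms. Theorem 4.4 also shows that $\overline{\iota^2}$ cannot be deleted from (7). The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 5 CONCLUSION AND DISCUSSION

The response-to-mode residual of PC-RLVR measures the bias of the surprisal weight, and it also bounds the rate at which past rollouts lose their value. Age-capped replay uses the second fact to reduce the controllable error from $O(T^{-2/5})$ to $\tilde O(T^{-1})$. The optimal exponent is $1$ when cell probabilities are bounded below and $2/3$ when they are unrestricted. Appendix C states the costs and the remaining questions.

## A PROOFS OF THE UPPER BOUNDS

### A.1 COMMON ESTIMATES

Let $g_t=\mathbb E_t[R\,\omega_t(Y;\xi_t)\psi_t]$, so that $\|g_t\|\le2G$.

**Structural bias.** We have $g_t-g_t^*=\mathbb E_t[R(\omega_t-\phi)\psi_t]+\delta_t$. Since $\arctan$ is bounded and 1-Lipschitz, $|\omega_t-\phi|\le2\min\{|\varepsilon_t|,1\}$. Hence
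$$\|g_t-g_t^*\|^2\le8\mathcal R_t.\tag{8}$$

**Sensitivity to the reference.** For $v\ge v_{\min}$,
$$|\partial_\mu\omega|\le\gamma\sqrt{H_{\max}/v_{\min}},\qquad|\partial_v\omega|\le\frac{\gamma|Z|}{2v(1+\gamma^2Z^2)}\le\frac1{4v_{\min}}.\tag{9}$$
Differentiating the definitions of $\mu$ and $v$ and using Assumption 3.1(b) shows that $\xi(\theta)$ is $C$-Lipschitz on $\Theta$ (PL, Lemma A.12).

**One-step ascent.** Suppose $\theta_{t+1}=\theta_t+\alpha g$ and $\alpha\le1/(2L)$. Smoothness and the identity $2\langle g_t^*,g\rangle=\|g_t^*\|^2+\|g\|^2-\|g-g_t^*\|^2$ give
$$\|g_t^*\|^2+\tfrac12\|g\|^2\le\tfrac2\alpha\big(F(\theta_{t+1})-F(\theta_t)\big)+\|g-g_t^*\|^2.\tag{10}$$

### A.2 PROOF OF PROPOSITION 3.2

*Proof.* Let $\bar g_t$ be the conditional mean of the direction in (2). The conditional variance of that direction is at most $4G^2/N$. Put $e_t=\check\xi_t-\xi_t$ and take $C_0\ge2L$. Clipping is nonexpansive, so (8) and (9) give $\|\bar g_t-g_t^*\|^2\le16\mathcal R_t+C\|e_t\|^2$. Repeating the derivation of (10) in conditional expectation and summing yields
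$$\sum_t\mathbb E\Big[\|g_t^*\|^2+\tfrac12\|\bar g_t\|^2\Big]\le\frac{2\Delta}\alpha+\frac{4L\alpha G^2T}N+\sum_t\mathbb E\big[16\mathcal R_t+C\|e_t\|^2\big].\tag{11}$$

Set $\theta_s=\theta_0$ for $s<0$ and $\beta_k=\beta(1-\beta)^{k-1}$. Unrolling the moving average gives
$$e_t=(1-\beta)^te_0+\sum_{k=1}^t\beta_k(\tilde\xi_{t-k}-\xi_{t-k})+\sum_{k\ge1}\beta_k(\xi_{t-k}-\xi_t).$$
The middle sum consists of martingale differences and has second moment at most $C\beta/N$. For the last sum, split each parameter step into its conditional mean and a martingale difference:
$$\mathbb E\|\xi_t-\xi_{t-k}\|^2\le C\,\mathbb E\|\theta_t-\theta_{t-k}\|^2\le C\alpha^2k\Big(\sum_{s=(t-k)_+}^{t-1}\mathbb E\|\bar g_s\|^2+\frac1N\Big).$$
Jensen's inequality, together with $\sum_kk\beta_k=1/\beta$ and $\sum_kk^2\beta_k\le2/\beta^2$, now gives
$$\sum_t\mathbb E\|e_t\|^2\le C\Big(\frac1\beta+\frac{\beta T}N+\frac{\alpha^2T}{\beta N}+\frac{\alpha^2}{\beta^2}\sum_t\mathbb E\|\bar g_t\|^2\Big).$$
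For $\beta=C_0\alpha$ with $C_0$ large, the last term is absorbed by the left side of (11). Dividing by $T$ proves the claim. $\square$

### A.3 PROOF OF THEOREM 4.1

We first bound the replay error by the mass assigned to each age group. We then bound these masses by the movement of an envelope of the policy. Finally, we construct an envelope that moves only through exceptional responses.

There are at most $J=1+\lfloor\log_2T\rfloor$ groups. Define
$$E_{t,j}f=\sum_{s\in I_{t,j}}\sum_yw_s^{\theta_t,t}(y)\pi_s(y)f(y),\qquad a_{t,j}=E_{t,j}1\in[0,1].$$
By (4), $\sum_jE_{t,j}f=\mathbb E_tf$.

**Lemma A.1** (Replay error). *For every $t<T$,*
$$\mathbb E\|\hat g_t-g_t\|^2\le\frac{CJD}N\,\mathbb E\sum_j\kappa_ja_{t,j}+\frac C{NT}.$$

*Proof.* **A fixed target.** Fix $t$, $j$, a deterministic $\theta\in\Theta$, and a function $|f|\le1$. Define $\hat E_{t,j}$, $E_{t,j}$, and $a_{t,j}$ with $\theta$ in place of $\theta_t$, and put $b=\kappa_j/N$.

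Reveal the samples in chronological order. Each summand $X=w_s^{\theta,t}(Y_{s,i})f(Y_{s,i})/N$ satisfies $|X|\le b$. The weights are predictable, so the conditional means sum to $E_{t,j}f$, and the conditional second moments sum to at most $b\,a_{t,j}$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ and the exponential supermartingale argument (Freedman, 1975) give
$$\mathbb E\exp\big(\lambda(\hat E_{t,j}f-E_{t,j}f)-\lambda^2b\,a_{t,j}\big)\le1\qquad(|\lambda|\le1/b).$$
Take $\lambda=\pm2^{-i}/b$ for an integer $i\ge0$. With probability at least $1-2e^{-D}$,
$$|\hat E_{t,j}f-E_{t,j}f|\le2^{-i}a_{t,j}+2^ibD.\tag{12}$$

**Uniformity.** Because of rounding, all iterates lie in a deterministic subset of $\Theta$ with at most $(4T\sqrt{pNT}+1)^p$ points. For each such $\theta$, consider the four functions
$$1,\qquad\frac{S_\theta}{H\ell_{\max}},\qquad\frac{\sum_k\ell_{\theta,k}^2}{H\ell_{\max}^2},\qquad\frac{R\,\omega_\theta(\cdot;\xi(\theta))\psi_\theta}{2G}.\tag{13}$$
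Each has norm at most one. Test the last against a $1/2$-net of the unit sphere with at most $5^p$ points.

Take a union bound over targets, test functions, $t$, $j$, and $0\le i\le\log_2(NT)$. For $C_1$ large, (12) holds in all these cases outside an event of probability $1/(NT)$. We work on the good event, where (12) applies in particular to $\theta=\theta_t$.

**Thresholding.** Write $a=a_{t,j}$ and $x=bD$. For each function in (13), group $j$ contributes error at most $6\sqrt{ax}$, as we check in two cases.

If $a<x$, then (12) with $i=0$ gives $\hat E_{t,j}1<3x$. The group is discarded, with error at most $a\le\sqrt{ax}$.

If $a\ge x$, choose $i$ with $2^i\le\sqrt{a/x}<2^{i+1}$. This is allowed because $a/x\le NT$. The right side of (12) is then at most $3\sqrt{ax}$. A retained group has error at most $6\sqrt{ax}$, including the factor two from the net. A discarded group has error at most $a\le3x+3\sqrt{ax}\le6\sqrt{ax}$.

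By Cauchy–Schwarz, all four functions are estimated to within $e$, where
$$e^2=\frac{36JD}N\sum_j\kappa_ja_{t,j}.$$

**The estimated reference.** It follows that $|\hat\mu_t-\mu_t|\le\ell_{\max}e$ and $|\hat v_t-v_t|\le3\ell_{\max}^2e$. The functional $\hat E_t$ is nonnegative and has mass at most $1+e$. By (9), replacing $\xi_t$ with $\hat\xi_t$ changes the gradient estimate by at most $G(1+e)\min\{2,Ce\}\le C'e$.

Projection does not increase the distance to $g_t$, and rounding adds at most $G/\sqrt{NT}$. Off the good event, the error is at most $4G$. Taking expectations proves the lemma. $\square$

**Lemma A.2** (Age profile under a moving envelope). *Let $\nu_0,\dots,\nu_{T-1}$ be any functions with $\pi_t\le\nu_t\le A\pi_t$, and put $\mathcal V=\sum_{t<T-1}\|\nu_{t+1}-\nu_t\|_1$. Then*
$$\sum_{t<T}\sum_j\kappa_ja_{t,j}\le4AJ(1+\mathcal V).$$

*Proof.* Fix $j$. For $t\ge2^{j+2}$, the group $I_{t,j+1}$ has $2^{j+1}$ rounds and precedes $I_{t,j}$. Its capacity at a response $y$ is
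$$\sum_{s\in I_{t,j+1}}\kappa_{j+1}\pi_s(y)\ge\min_{s\in I_{t,j+1}}\nu_s(y).$$
By (3), the part of $\pi_t(y)$ left after this group is at most
$$\Big(\nu_t(y)-\min_{s\in I_{t,j+1}}\nu_s(y)\Big)_+\le\sum_{s=t-2^{j+2}}^{t-1}|\nu_{s+1}(y)-\nu_s(y)|.$$
Summing over $y$ bounds $a_{t,j}$. For $t<2^{j+2}$, use $a_{t,j}\le1$. Each increment of $\nu$ is counted at most $2^{j+2}$ times, so $\sum_ta_{t,j}\le2^{j+2}(1+\mathcal V)$. Multiply by $\kappa_j$ and sum over $j$. $\square$

The choice $\nu_t=\pi_t$ would charge every change of the policy. We use the slack factor $A$ to obtain an envelope that ignores most changes. On each nonempty cell $\mathcal C$, set
$$\nu_t(y)=\min\big\{\max\{\lambda,\pi_t(y)\},\,A\pi_t(y)\big\},\tag{14}$$
where the level $\lambda=\lambda_{t,\mathcal C}$ is chosen so that
$$\nu_t(\mathcal C)=\min\{8,A\pi_t(\mathcal C)\}.$$
Such a level exists because the mass in (14) increases continuously from $\pi_t(\mathcal C)$ to $A\pi_t(\mathcal C)$ as $\lambda$ grows.

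**Lemma A.3** (The residual controls the envelope). *If $|\log(\pi_{t+1}/\pi_t)|\le\eta\le1/2$ pointwise, then*
$$\|\nu_{t+1}-\nu_t\|_1\le24A\eta\,U_t.$$

*Proof.* Work on one cell $\mathcal C$, and let $u$ be the $\pi_t$-mass of its exceptional responses. It suffices to prove the bound $24A\eta u$ on this cell.

Let $\tilde\nu$ be (14) with the old level $\lambda_{t,\mathcal C}$ and the new policy $\pi_{t+1}$. Then $e^{-\eta}\nu_t\le\tilde\nu\le e^\eta\nu_t$, so $|\tilde\nu-\nu_t|\le2\eta\nu_t$. The functions $\tilde\nu$ and $\nu_{t+1}$ differ only in their level and are therefore pointwise ordered. Their $\ell_1$ distance equals the difference of their masses. Consequently,
$$\|\nu_{t+1}-\nu_t\|_1\le2\|\tilde\nu-\nu_t\|_1+|\nu_{t+1}(\mathcal C)-\nu_t(\mathcal C)|\le6\eta\,\nu_t(\mathcal C).\tag{15}$$
If $\mathcal C$ is sparse, then $\nu_t(\mathcal C)\le Au$. If $Au\ge2$, then $\nu_t(\mathcal C)\le8\le4Au$. In both cases (15) is enough.

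It remains to treat $\pi_t(\mathcal C)\ge64/A$ and $Au<2$. Both envelopes then have mass $8$. Let $E\subseteq\mathcal C$ be the set of nonexceptional responses. If $h$ is the length of the cell, the definition of $\varepsilon_t$ gives
$$S_t(y)=\text{const}+\frac{\sqrt{hv_t}}\gamma\,\varepsilon_t(y)\qquad(y\in\mathcal C).$$
By the choice of $\varepsilon_*$, there is $z>0$ with $\pi_t(y)\in[z,2z]$ for all $y\in E$. We have
$$|E|z\le1,\qquad 2|E|z\ge\pi_t(\mathcal C)-u\ge32/A,\qquad 6<8-Au\le\nu_t(E)\le8.$$
If $\lambda<4z$, then $\nu_t(E)\le4|E|z\le4$. If $\lambda>Az/2$, then $\nu_t(E)>A|E|z/2\ge8$. Both are impossible, so $4z\le\lambda\le Az/2$.

On $E$, both $\pi_t$ and $\pi_{t+1}$ take values in $[z/2,4z]$. Hence $\tilde\nu=\nu_t=\lambda$ on $E$. The first inequality in (15) now gives the bound $4\eta\,\nu_t(\mathcal C\setminus E)\le4A\eta u$. $\square$

**Completion of the proof.** Lemma A.3 applies with $\eta=\alpha G\|\hat g_t\|\le2\alpha G^2\le1/2$. Combining the three lemmas and using $J^2D/N\le C\Gamma$ gives
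$$2\sum_t\mathbb E\|\hat g_t-g_t\|^2\le CB\Gamma+C\alpha B^2\Gamma\sum_t\mathbb E\big[\|\hat g_t\|U_t\big].$$
By Young's inequality, the right side is at most
$$CB\Gamma+\frac12\sum_t\mathbb E\|\hat g_t\|^2+C(\alpha B^2\Gamma)^2\sum_t\mathbb EU_t^2.$$
Sum (10) with $g=\hat g_t$ and take expectations. By (8), $\|\hat g_t-g_t^*\|^2\le16\mathcal R_t+2\|\hat g_t-g_t\|^2$. The terms $\frac12\sum_t\mathbb E\|\hat g_t\|^2$ cancel, and dividing by $T$ gives (6). $\square$

### A.4 PROOF OF COROLLARY 4.2

*Proof.* By Markov's inequality,
$$U_t^2\le2\iota_t^2+2\Pr\nolimits_t(|\varepsilon_t|>\varepsilon_*)\le2\iota_t^2+2\max\{1,\varepsilon_*^{-2}\}\mathcal R_t.$$
In part (i), $\alpha B^2\Gamma\le1/C'$. For $C'$ large, the step size is admissible and the last term of (6) is at most $\overline{\iota^2}+\overline{\mathcal R}$. This proves (7). For part (ii), use $U_t\le1$ in (6) and substitute the stated step size. $\square$

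## B PROOFS OF THE LOWER BOUNDS

### B.1 PROOF OF PROPOSITION 4.3

*Proof.* **A policy with zero residual.** On the open simplex of four letters, consider the map
$$q\mapsto\Big(\sum_mq_m\log q_m^{-1},\ \sum_mq_m\log^2q_m\Big).$$
It is a submersion wherever $q$ has at least three distinct entries, since the vectors $1$, $\log q$, and $\log^2q$ are then independent. By Sard's theorem, it attains a regular value whose first coordinate $h$ exceeds $\log3$.

The corresponding level set stays away from the boundary, where entropy is at most $\log3$. It is therefore a compact smooth curve. Let $q(\theta)$ be a periodic unit-speed parametrization of one component.

A response consists of a letter $m\sim q(\theta)$, which is its mode, followed by a token uniform on $2n$ symbols. The only admissible within-mode distribution is the uniform one, so $r_m$ is the average reward in mode $m$. The score is constant within each mode, so $\delta_t=0$. Moreover,
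$$\mu=\tfrac12(h+\log2n),\qquad v=\tfrac12\operatorname{Var}_q(\log q)+\tfrac14(h-\log2n)^2.$$
Both are constant in $\theta$, and $v$ is bounded below independently of $n$. Taking $c=\gamma/\sqrt{2v}$ and $d=ch$ gives $\varepsilon_t=0$. The remaining regularity bounds follow from compactness of the curve and $|u\phi'(u)|\le c$.

**Unobserved rewards.** Draw the rewards as independent fair bits. After $n$ evaluations, at least $n$ rewards in each mode remain unseen. Given the transcript and the algorithm's randomness, the $r_m$ are independent, each with variance at least $1/(16n)$. Since
$$F'(\hat\theta)=\sum_mr_m\phi(q_m(\hat\theta))\,q_m'(\hat\theta),$$
with $\phi\ge1-\tau$ and $\|q'\|=1$, its conditional variance is at least $(1-\tau)^2/(16n)$. Averaging over verifiers proves the claim. $\square$

### B.2 PROOF OF THEOREM 4.4

We construct a bounded function whose stationary region is hard to find from noisy values, and then realize it as an oracle objective. Notation in this subsection is local. Set
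$$K=\lceil n^{1/3}\rceil,\quad k=\lceil20\log K\rceil,\quad p=2k+1,\quad a=400k,\quad\Lambda=80Ka,\quad r=\frac1{1000k}.$$
The symbol $P$ denotes a factor bounded by a polynomial in $k$.

A function $f$ *rises at* $z$ if there is a vector $w$ with $\|w\|\le3k$ such that
$$f(z'+\lambda w)-f(z')\ge\lambda/2$$
whenever $\lambda\ge0$ and both points lie in the ball $U$ of radius $r$ about $z$. The function need not be continuous.

**A chain of rooms.** Put $o_0=\zeta_0=x_0=0\in\mathbb R^k$. For $1\le j\le K$, draw $o_j$ and $\zeta_j$ independently and uniformly from the balls of radii $3$ and $1$. Put $x_{j+1}=o_j+\zeta_j$.

For $0\le j\le K$, write $s=(j-\frac12+t)a$ with $t\in[0,1)$, and define
$$V_j=\{(s,x):\|x-(1-t)x_j-to_j\|\le t+\tfrac14\},\qquad\chi(s)=(1-t)x_j+tx_{j+1}.$$
Extend $\chi$ by zero to $s<-a/2$. The path $\chi$ is $8/a$-Lipschitz, and each cross-section of $V=\bigcup_jV_j$ contains the ball of radius $1/4$ about $\chi(s)$. Define
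$$b(s,x)=-|s|-\|x\|_1,\qquad h(s,x)=\begin{cases}s+a-10k\|x-\chi(s)\|,&(s,x)\in V,\\ b(s,x),&\text{otherwise.}\end{cases}$$
On $V$ we have $\|x-\chi(s)\|\le9/4$ and $0<h-b\le5Ka$.

**Lemma B.1** (Ascent along the chain). *The function $h$ rises at every point farther than $r$ from $V_K$.*

*Proof.* Let $(s,x)$ be the center of $U$. There are three cases.

First, suppose $U$ misses $V$. Since $V$ contains the ball of radius $1/4$ about the origin, some coordinate has modulus above $r$. Moving it toward zero gives slope one.

Second, suppose $U$ meets $V$ and $\|x-\chi(s)\|\le1/8$. Take $w=(1,0)$. The points of $U$ with $s'\ge-a/2$ lie in $V$, where the slope is at least $1-80k/a\ge1/2$. For $s'<-a/2$ the slope is one, and the jump on entering $V$ is upward.

Third, suppose $U$ meets $V$ and $\|x-\chi(s)\|>1/8$. This distance is at most $3$. Let $e$ be the unit vector from $x$ toward $\chi(s)$. Take $w=(-2k,e)$ if $s>r$, and $w=(0,e)$ otherwise. Throughout $U$, the vector $\chi(s')-x'$ is within $2r$ of $\chi(s)-x$. We check three facts.

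- Along $w$, the distance $\|x'-\chi(s')\|$ decreases at rate at least $0.9-16k/a\ge1/2$. The slope of $h$ inside $V$ is therefore at least $5k-2k$.
- If $s>r$, the slope of $b$ is at least $2k-\sqrt k$. If $s\le r$, then $e=-x/\|x\|$, and the slope is at least $(\|x\|-2r\sqrt k)/\|x\|\ge1/2$.
- Motion along $w$ within $U$ never leaves $V$. The outer normal $\mathbf n$ of a cross-section at a boundary point satisfies $\langle\mathbf n,\chi(s')-x'\rangle\le-1/4$, so $\langle\mathbf n,e\rangle\le-1/24$. The center and radius together move at rate at most $16k/a=1/25$. At a junction, the initial section of $V_{j+1}$ lies within the limiting final section of $V_j$.

Thus $h$ has slope at least $1/2$ along $w$, and all its jumps are upward. $\square$

**Removing the other stationary regions.** Let $f_0(z)=-\sum_{i=1}^p\operatorname{dist}(z_i,2\Lambda\mathbb Z)$. Partition $\mathbb R^p$ into cubes of side $\Lambda$ centered on $\Lambda\mathbb Z^p$. Each center, divided by $\Lambda$, has $k+1$ coordinates of equal parity. Select them by a rule depending only on the parities, and put $\sigma=1$ if they are even and $\sigma=-1$ if they are odd.

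Split the displacement from the center into the selected coordinates $z^1\in\mathbb R^{k+1}$ and the rest, $z^2\in\mathbb R^k$. On the cube,
$$f_0=\text{const}+\sigma b(z^1)+\sum_i\pm|z_i^2|.$$
Let $\vartheta$ be an $8/\Lambda$-Lipschitz cutoff with values in $[0,1]$, equal to one for $\|z^2\|\le\Lambda/8$ and zero for $\|z^2\|\ge\Lambda/4$. Define the $2\Lambda$-periodic functions
$$f=f_0+\sigma\,(h-b)(z^1)\,\vartheta(z^2),\qquad\bar f=\frac12+\frac f{8p\Lambda}\in\Big[\frac14,\frac34\Big].$$

The function $f$ rises at $z$ unless $z^1$ is within $r$ of $V_K$. To see this, suppose first that the added term vanishes on $U$. Then $z$ is more than $1/4$ from the lattice, so some coordinate is more than $r$ from $\Lambda\mathbb Z$, and that coordinate gives slope one. Otherwise $U$ lies within one cube. If $\|z^2\|\ge1$, some coordinate of $z^2$ gives slope at least $1-40Ka/\Lambda=1/2$. If $\|z^2\|<1$, then $\vartheta=1$ on $U$, and Lemma B.1 applies with direction $(\sigma w,0)$.

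**Lemma B.2** (The last room is hard to find). *Suppose an algorithm makes at most $K^3$ queries, each returning an independent Bernoulli variable with mean $\bar f(z)$. For large $K$, the function $f$ rises at its output with probability at least $0.9$.*

*Proof.* **Rooms are hard to guess.** Fix $j\ge2$ and condition on every variable except $(\zeta_{j-1},o_j)$. If a fixed point $(s,x)$ is within $r$ of $V_j$, then, with $t$ clipped to $[0,1]$,
$$\|x-(1-t)(o_{j-1}+\zeta_{j-1})-to_j\|\le t+\tfrac14+2r.$$
Compare volumes of balls, using $\zeta_{j-1}$ if $t\le1/4$ and $o_j$ otherwise. This event has probability at most
$$(3/4)^k\le K^{-5}.\tag{16}$$

**No room is skipped.** Introduce a modified oracle with a counter $i$, initially $1$. A query with $z^1\in V_{i+1}$ first increments the counter. The answer is then generated with $h$ replaced by $b$ on all rooms beyond the counter.

While the counter is at most $j-2$, this process does not use $(\zeta_{j-1},o_j)$. Consider the event that some query or the output comes within $r$ of some $V_j$ while the counter is at most $j-2$. By (16), it has probability at most $(K^3+1)K^{-4}=o(1)$. The true and modified oracles can be coupled to agree outside this event.

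**Each room takes many queries.** When the counter reaches $j$, with $2\le j\le K-2$, the variables $(\zeta_j,o_{j+1})$ have not yet been used. Freeze the counter, and compare the next $100K^2$ answers with those obtained by replacing $\zeta_j$ with zero.

Each mean changes by at most $10k/(8p\Lambda)\le1/\Lambda$. For every value of the hidden variables, the total Kullback–Leibler divergence is therefore at most $600K^2/\Lambda^2<10^{-6}$. In the comparison process, the queries are independent of $(\zeta_j,o_{j+1})$. By (16) and Pinsker's inequality, the counter advances again within $100K^2$ queries with probability at most $1/100$. Call such a stage *short*.

Reaching counter $K-1$ within $K^3$ queries requires at least $K-3-K/100\ge K/2$ short stages. By Markov's inequality, this has probability at most $1/50$. Outside these two events, the output's component $z^1$ is farther than $r$ from $V_K$. $\square$

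**The policy.** On the circle $\mathbb R/2\Lambda\mathbb Z$, define the density
$$\varrho(u)=(1-K^{-3})\sum_{j\in\mathbb Z}\frac{k^4}\pi\operatorname{sech}\big(k^4(u+2\Lambda j)\big)+\frac{K^{-3}}{2\Lambda}.$$
Divide the circle into intervals of length $\eta=K^{-4}$. A response has $H=p+1$ independent tokens. Token $i\le p$ names the interval containing $\theta_i$ plus noise with density $\varrho$. The last token is uniform on $J=\lceil e^{k^3}\rceil$ symbols.

Let $\rho$ be the $p$-fold product of $\varrho*\mathrm{Unif}[-\eta/2,\eta/2]$. A response whose grid box has center $z$ has probability $\lambda_0\rho(z-\theta)$, where $\lambda_0=\eta^p/J$. The derivative and tail bounds for $\operatorname{sech}$ give
$$\|\nabla\rho\|,\ \|\nabla^2\rho\|\le P\rho,\qquad\int_{\|u\|>r/4}\rho\le PK^{-3}.\tag{17}$$
The first $p$ token surprisals are $O(k)$, and the last is $\log J\ge k^3$. Hence $G,\ell_{\max}\le P$ and $1\le v(\theta)\le P$ for large $K$.

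Make each response its own mode, so that $\delta_t=0$. Take $c=\gamma/\sqrt{Hv(0)}$ and $d=cH\mu(0)$. The reference $\xi(\theta)$ is $P$-Lipschitz and $\eta$-periodic in each coordinate. It follows that $|\varepsilon|\le P\eta$, and so $\mathcal R\le PK^{-8}\le n^{-2}$ everywhere.

Let $\bar R(z)$ be the reward averaged over the last token, and put $W=\Phi(\lambda_0\rho)/\lambda_0$. Then
$$F(\theta)=\eta^p\sum_z\bar R(z)\,W(z-\theta).$$
Since $1-\tau\le\phi\le2$ and $|u\phi'(u)|\le c$, we have
$$(1-\tau)\rho\le W\le2\rho,\qquad\|\nabla W\|,\ \|\nabla^2W\|\le P\rho.$$
Thus $L\le P$ and $\Delta\le2$, which verifies Assumption 3.1.

**Completion of the proof.** Given $f$, draw each reward independently from the Bernoulli law whose mean is the average of $\bar f$ over the response's grid box. A new verifier call is simulated by one query of Lemma B.2 at a uniform point of that box. Repeated calls are answered from memory. Therefore $f$ rises at $\hat\theta$ with probability at least $0.9$.

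There are $e^{O(k^2)}$ boxes. By Hoeffding's inequality, with probability $1-o(1)$ every $\bar R(z)$ is within $K^{-2}$ of its mean. On this event, define $F^\circ(\theta)=\int\bar f(\theta+u)W(u)\,du$, integrating over the torus. The derivative bounds on $W$, applied box by box, give
$$\|\nabla F-\nabla F^\circ\|\le P(K^{-2}+\eta)$$
uniformly in $\theta$.

Use a smooth cutoff to write $W=W_1+W_2$, where $W_1\ge0$ equals $W$ on the ball of radius $r/4$ and vanishes outside radius $r/2$. By (17), $\int W_1\ge(1-\tau)/2$. Also, $W_2$ contributes at most $\int\|\nabla W_2\|\le PK^{-3}$ to $\|\nabla F^\circ\|$.

If $f$ rises at $\hat\theta$ along $w$, the contribution of $W_1$ has derivative at least $(1-\tau)/(32p\Lambda)$ along $w$. Since $\|w\|\le3k$, with probability at least $0.8$,
$$\|\nabla F(\hat\theta)\|\ge\frac{1-\tau}{96kp\Lambda}-PK^{-2}\ge\frac1{PK}.$$
Squaring, averaging over verifiers, and using $K=\lceil n^{1/3}\rceil$ proves the theorem. $\square$

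## C LIMITATIONS AND FUTURE DIRECTIONS

Replay saves rollouts at the cost of computation. It stores all checkpoints and responses and uses $O(NT^2)$ model evaluations. Its $1/T$ bound is linear in the parameter dimension, whereas the bound of PL and Proposition 3.2 are dimension-free. Our lower bounds determine the exponents of $T$, but not the best dependence on $p$ or $B$.

The sparse cells in Theorem 4.4 come from having many modes. We do not know whether a few well-populated modes containing very rare lengths can also force the exponent $2/3$.

Finally, like the theory in PL, our results concern one prompt, a fixed $\gamma$, and reward-weighted updates without clipping or group-relative advantages. They retain the structural residual, and we have not tested the method empirically.
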